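# Invariance of optimal Bayesian classifiers to invertible transformations: A proof without densities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian estimation; Classification; Error estimation; Feature transformation; Invariance

## Abstract

Dalton and Dougherty proved that an invertible transformation of a discrete or Euclidean feature space carries an optimal Bayesian classifier within a given family to an optimal one within the transformed family, with the same Bayesian error estimate. In the Euclidean case they assume a continuously differentiable inverse whose Jacobian has full rank almost everywhere. We prove the whole theorem by comparing true errors before averaging over the posterior. The proof uses no densities, Jacobians or preliminary lemmas, and applies to any bijection of any measurable feature space. Its one identity is well known for a fixed distribution, and we do not shorten that identity. The simplification is that nothing else is needed in the Bayesian setting.

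## 1. Introduction

An optimal Bayesian classifier minimizes the posterior expected error over an uncertainty class of feature-label distributions. Dalton and Dougherty introduced these classifiers in [1] and studied their properties in [2]. Our subject is their invariance theorem [2, Theorem 3], by which lossless preprocessing changes neither optimal classification nor the expected error. The other properties studied in [2], such as consistency, are not treated here.

The proof in [2] has four steps. It computes the transformed class-conditional densities, separately for discrete and continuous features. It averages them to obtain the transformed effective densities. It then invokes a theorem from [1] that expresses the expected error through effective densities. Finally, it changes variables in the resulting integrals, which removes the Jacobian introduced in the first step. All four steps can be omitted, because a classifier and its transform err on exactly the same outcomes.

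For a single, known distribution this idea is folklore. That processing the features cannot lower the Bayes error is a textbook exercise [3, Problem 2.1]. Pestov [4, Section 7] transfers learning rules and their errors along Borel isomorphisms, and Rimanic et al. [5, Section 4.1] note that injective maps preserve the Bayes error. Theisen et al. [6, Proposition 1] obtain invariance of the Bayes error by a Jacobian calculation. Closest to our argument are Mehra et al. [7, Lemma 3 and Corollary 2], who show that an invertible linear map preserves the risk of each classifier and conclude that it preserves optimality among softmax classifiers. Our proof is that argument, applied at each parameter value. It is simpler than the proof in [2], which is the only proof of the Bayesian theorem we know, but we do not claim that it is simpler than the fixed-distribution argument or that its mechanism is new.

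We first fix the definitions. Let $\mathcal X$ be a measurable space. For each $\theta\in\mathbf\Theta$, let $\mathrm P_\theta$ be a distribution of a feature-label pair $(\mathbf X,Y)\in\mathcal X\times\{0,1\}$, with $\mathrm P_\theta(E)$ measurable in $\theta$ for each event $E$. A *classifier* is a map $\psi:\mathcal X\to\{0,1\}$ with measurable decision regions. Its *true error* is its probability of misclassification,

$$\varepsilon(\theta,\psi)=\mathrm P_\theta\big(\psi(\mathbf X)\ne Y\big).\tag{1}$$

The posterior $\pi^*$ may be any probability measure on $\mathbf\Theta$, and the *Bayesian error estimate* of $\psi$ is $\mathrm E_{\pi^*}[\varepsilon(\theta,\psi)]$. A member $\psi_{\mathrm{OBC}}$ of a family $\mathcal C$ of classifiers is an *optimal Bayesian classifier* in $\mathcal C$ if

$$\mathrm E_{\pi^*}[\varepsilon(\theta,\psi_{\mathrm{OBC}})]\le \mathrm E_{\pi^*}[\varepsilon(\theta,\psi)]\qquad\text{for all }\psi\in\mathcal C.\tag{2}$$

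## 2. Bijections of the feature space

Let $t:\mathcal X\to\overline{\mathcal X}$ be a bijection. In the transformed problem one observes $t(\mathbf X)$ in place of $\mathbf X$. As in [2], the label, the parameter and the posterior are retained. The probability that a rule $\varphi:\overline{\mathcal X}\to\{0,1\}$ misclassifies is therefore

$$\overline\varepsilon(\theta,\varphi)=\mathrm P_\theta\big(\varphi(t(\mathbf X))\ne Y\big),\tag{3}$$

which is defined whenever $\varphi\circ t$ is measurable. Bayesian error estimates and optimality in the transformed problem are defined as above, with $\overline\varepsilon$ in place of $\varepsilon$.

**Theorem 1** (*Invariance under bijections*). *Let $\mathcal C$ be any family of classifiers on $\mathcal X$, and let $t:\mathcal X\to\overline{\mathcal X}$ be a bijection. Write $\overline\psi=\psi\circ t^{-1}$ and $\overline{\mathcal C}=\{\overline\psi:\psi\in\mathcal C\}$. Then, for each $\psi\in\mathcal C$, the classifiers $\psi$ and $\overline\psi$ have the same true error at every $\theta$ and the same Bayesian error estimate. Moreover, $\psi_{\mathrm{OBC}}\in\mathcal C$ is optimal in $\mathcal C$ if and only if $\psi_{\mathrm{OBC}}\circ t^{-1}$ is optimal in $\overline{\mathcal C}$.*

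**Proof.** Since $\overline\psi\circ t=\psi$, the error (3) is defined for $\overline\psi$, and

$$\overline\varepsilon(\theta,\overline\psi)=\mathrm P_\theta\big(\psi(\mathbf X)\ne Y\big)=\varepsilon(\theta,\psi).\tag{4}$$

Taking $\mathrm E_{\pi^*}$ shows that the Bayesian error estimates agree. As $\psi$ runs over $\mathcal C$, $\overline\psi$ runs over $\overline{\mathcal C}$, so the inequalities (2) are the same in the two problems. □

Taking $\mathcal X$ discrete, or Euclidean with $t^{-1}$ continuously differentiable and of full rank almost everywhere, gives [2, Theorem 3] for an arbitrary family $\mathcal C$. Writing the error as an integral, as is done in [2], does not change its value. By the definition of a density, the integral of a transformed class-conditional density over a region is the class-conditional probability that $t(\mathbf X)$ lies in that region.

Because (4) holds before averaging, it also shows that the entire posterior distribution of the true error is invariant. In particular, so is its variance, which is the sample-conditioned mean-square error of the Bayesian error estimate.

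## 3. Posteriors and measurability in the transformed space

The proof above is complete and uses nothing from this section. Here we justify two conventions that [2] adopts with little comment: the posterior is retained, and the transformed problem is again a discrete or Euclidean problem of the usual kind. Both verifications are standard. For a recent discussion of the first, see [8, Section 4].

Call $B\subseteq\overline{\mathcal X}$ measurable when $t^{-1}(B)$ is measurable. These are the sets for which $\{t(\mathbf X)\in B\}$ is an event, and with this choice both $t$ and $t^{-1}$ are measurable. A sample $(\mathbf X_i,Y_i)_{i\le n}$ and its transform $(t(\mathbf X_i),Y_i)_{i\le n}$ then generate the same $\sigma$-algebra. Under a proper prior they therefore give the same posterior.

The same holds when an improper prior is multiplied by the likelihood and normalized. Suppose the class-conditional densities $f_\theta(\cdot\,|y)$ are taken relative to a $\sigma$-finite measure $\mu$. Relative to the image measure $\overline\mu(B)=\mu(t^{-1}(B))$, the transformed densities are $f_\theta(t^{-1}(\cdot)|y)$. Their values at $t(\mathbf x_i)$ are $f_\theta(\mathbf x_i|y)$, so the likelihood is unchanged. Using instead a $\sigma$-finite reference measure relative to which $\overline\mu$ has density $h$ multiplies the likelihood by $\prod_i h(t(\mathbf x_i))$. This factor does not depend on $\theta$ and is almost surely positive and finite, so it cancels on normalization.

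In the discrete case all subsets of both spaces are measurable. In the Euclidean case, the measurable sets just defined are the usual ones, whether "measurable" is read as Borel or as Lebesgue.

**Proposition 2** (*Measurable sets in Euclidean models*). *Let $t:\mathcal X\to\overline{\mathcal X}$ be a bijection between open subsets of $\mathbb R^D$, and let $s=t^{-1}$.*

*(i) If $s$ is continuous, then $t$ and $s$ map Borel sets to Borel sets.*

*(ii) If $s$ is continuously differentiable and its Jacobian has full rank almost everywhere, then $t$ and $s$ also map Lebesgue sets to Lebesgue sets, and $t(\mathbf X)$ has a Lebesgue density whenever $\mathbf X$ does.*

**Proof.** (i) For Borel $R$, the set $t(R)=s^{-1}(R)$ is Borel by continuity. An open set $V\subseteq\overline{\mathcal X}$ is a countable union of compact sets, and hence so is $t^{-1}(V)=s(V)$. Thus $t$ is Borel measurable, which means that $s$ maps Borel sets to Borel sets.

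(ii) A continuously differentiable map from an open subset of $\mathbb R^D$ into $\mathbb R^D$ is locally Lipschitz, so it maps null sets to null sets. This applies to $s$. Let $Z$ be the relatively closed null set on which the Jacobian of $s$ is singular. By the inverse function theorem, $U=s(\overline{\mathcal X}\setminus Z)$ is open and $t$ is continuously differentiable on $U$. If $N$ is null, then so is $t(N)\subseteq Z\cup t(N\cap U)$. Every Lebesgue set is the union of a Borel set and a null set, so the first assertion follows from (i). Finally, if $\mathbf X$ has a density and $B$ is null, then $\{t(\mathbf X)\in B\}=\{\mathbf X\in s(B)\}$ has probability zero. The Radon–Nikodym theorem gives a density for $t(\mathbf X)$. □

## 4. Conclusion

The invariance theorem of [2] follows directly from $\overline\psi\circ t=\psi$ and the definition of the true error. Effective densities are useful for constructing optimal Bayesian classifiers, but they are not needed to transform them. The differentiability and rank assumptions ensure that the transformed model can again be described by Lebesgue densities, and they play no part in the invariance itself.
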